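\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Corrected and sharpened a posteriori superlinear convergence bounds for block conjugate gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a posteriori bounds for the superlinear convergence of block conjugate gradient, for symmetric positive definite systems in exact arithmetic. We show that the Ritz value bound stated by Schaerer, Szyld, and Torres [arXiv:2107.10320] fails for every block size $s\ge2$, and we prove two bounds in its place. They hold for every $s$, once the selected extreme Ritz values lie outside the interval spanned by the remaining eigenvalues. The first uses a corrected comparison process. Its factor is never larger than the earlier one, and it counts a cluster of eigenvalues only once. The second is the Chebyshev bound for that interval with an explicit delay. It stays finite where the earlier factor has a pole, and for $s=1$ it improves the Chebyshev form of the bound of van der Sluis and van der Vorst. Among constants that depend only on the interval and on the selected eigenvalues and Ritz values, ours are best possible; for the second bound this holds as the number of further steps tends to infinity.
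\end{abstract}

\section{Introduction}\label{sec:intro}

The conjugate gradient method (CG) \cite{HS} for a symmetric positive definite (s.p.d.) matrix $A$ of order $n$ often accelerates as it proceeds. Van der Sluis and van der Vorst \cite{SV} gave an a posteriori explanation of this superlinear convergence. Once some extreme Ritz values are near the corresponding eigenvalues, CG does as well, up to a factor $\alpha$, as a comparison process from which those eigenvalues have been removed; see also \cite{SlS,VV}. Simoncini and Szyld \cite{SS} obtained bounds of a related kind in terms of angles between subspaces. A priori bounds based on potential theory can be found in \cite{BH,BK}.

For a system $A\mathbf X=\mathbf B$ with $s$ right-hand sides one can use the block CG method of O'Leary \cite{OL}. Recent work on this method includes error estimates \cite{MT} and comparisons with preconditioned CG \cite{CHLZ}. Our starting point is the paper of Schaerer, Szyld, and Torres \cite{SST}, whose main result states that the bound of \cite{SV} holds for block CG with the same factor:
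\begin{equation}\label{eq:old}
\|\R_{m+j}\|_{A^{-1}}\le\alpha\,\|\bar\R_j\|_{A^{-1}} .
\end{equation}
Here $\R_m$ is the $m$th block residual, $\bar\R_0$ is $\R_m$ without its components along the selected eigenvectors, and $\bar\R_j$ is the residual of block CG started from $\bar\R_0$.\footnote{Statements and numbers quoted from \cite{SST} are those of the arXiv version.} The factor $\alpha$ is a product with one term for each selected eigenvalue, so it can grow exponentially with the size of a cluster. It also has a pole where a selected Ritz value meets one of the remaining eigenvalues.

In this paper we remove both drawbacks. This cannot be done by lowering the constant in \eqref{eq:old}, because for $s\ge2$ that inequality is false with any constant that depends only on eigenvalues and Ritz values (Proposition~\ref{prop:false}). Let $[a,b]$ be the smallest interval containing the remaining eigenvalues, and assume that the selected Ritz values lie outside it. Theorem~\ref{thm:comparison} gives a deflated block $\hat\R_0$ whose block CG residuals $\hat\R_j$ satisfy
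\begin{equation}\label{eq:intro1}
\|\R_{m+j}\|_{A^{-1}}\le\|\hat\R_j\|_{A^{-1}},\qquad
\|\hat\R_0-\bar\R_0\|_{A^{-1}}\le(\beta-1)\|\bar\R_0\|_{A^{-1}} .
\end{equation}
The factor $\beta\le\alpha$ has one term for each cluster, and for $s=1$ the theorem implies \eqref{eq:old}. Under the same assumption, and with $a<b$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro2}
\|\R_{m+j}\|_{A^{-1}}\le2\sqrt\omega\,\rho^{\,j}\,\|\R_m\|_{A^{-1}},\qquad
\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},
\end{equation}
with an explicit $\omega\le\beta$ that remains bounded as the Ritz values approach $[a,b]$. The right-hand side never exceeds $2\alpha\rho^j\|\bar\R_0\|_{A^{-1}}$, which is what \eqref{eq:old} would give when combined with the Chebyshev estimate. The proof rests on a reduction of block CG to CG with one right-hand side (Theorem~\ref{thm:reduction}). In Section~\ref{sec:optimal} we show that $\beta$ and $\omega$ cannot be replaced by smaller functions of the same data, and in Section~\ref{sec:examples} we compare the constants numerically.

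We assume real data and exact arithmetic. Bold letters denote $n\times s$ matrices. From now on $\langle v,w\rangle=v^TA^{-1}w$, and $\|\cdot\|$ is the induced norm, so that the norm of a residual is the $A$-norm of the error. For blocks, $\|\mathbf V\|^2=\sum_i\|\mathbf Ve_i\|^2$. The symbol $\perp$ always refers to the Euclidean inner product, and $\mathbb P_j$ is the space of real polynomials of degree at most $j$. We prove our bounds for every combination $\R_{m+j}u$, $u\in\mathbb R^s$, of the columns. The block versions \eqref{eq:intro1} and \eqref{eq:intro2} follow by summing squares over $u=e_1,\dots,e_s$.

\section{Block CG}\label{sec:bcg}

This section collects the facts on residuals and Ritz values that we need. Let $\K_m\subset\mathbb R^n$ be the span of the columns of $\R_0,A\R_0,\dots,A^{m-1}\R_0$. The block CG residuals are determined by
\begin{equation}\label{eq:def}
\R_mu\in\R_0u+A\K_m,\qquad \R_mu\perp\K_m\qquad(u\in\mathbb R^s).
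\end{equation}
Equivalently, $\R_mu$ is the element of least norm in $\R_0u+A\K_m$. The algorithm of \cite{OL} produces these residuals as long as its blocks have full rank. We take \eqref{eq:def} as the definition, so that loss of rank is allowed.

\begin{lemma}\label{lem:dual}
Let $x=\R_{m+j}u$, $r=\R_mu$, and $q\in\mathbb P_j$. Then $q(A)x\perp\K_m$ and $\langle q(A)x,r\rangle=q(0)\|x\|^2$.
\end{lemma}

\begin{proof}
We have $x\perp\K_{m+j}$ and $A^i\K_m\subset\K_{m+j}$ for $i\le j$, which gives the first claim. For $1\le i\le j$ we have $A^{i-1}r\in\K_{m+j}$, so $\langle A^ix,r\rangle=x^TA^{i-1}r=0$. Finally $r-x\in A\K_{m+j}$, so $\langle x,r\rangle=\|x\|^2$.
\end{proof}

\subsection{Ritz values}

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_1,\dots,v_n$. Let $\theta_1\le\dots\le\theta_d$ be the Ritz values of $A$ on a subspace $\Y$ of dimension $d$. By Cauchy's interlacing theorem,
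\begin{equation}\label{eq:cauchy}
\lambda_i\le\theta_i,\qquad \theta_{d+1-i}\le\lambda_{n+1-i}\qquad(1\le i\le d).
\end{equation}
If $t$ is neither an eigenvalue nor a Ritz value, we define the \emph{deficits} of $\Y$ at $t$ by
\[
\delta^-(t)=\#\{i:\lambda_i<t\}-\#\{i:\theta_i<t\},\qquad
\delta^+(t)=\#\{i:\lambda_i>t\}-\#\{i:\theta_i>t\}.
\]
The next lemma is a form of Haynsworth's inertia formula \cite{Hay}.

\begin{lemma}\label{lem:inertia}
On $\Y^\perp$, the quadratic form $r\mapsto r^T(A-tI)^{-1}r$ has exactly $\delta^-(t)$ negative and $\delta^+(t)$ positive squares.
\end{lemma}

\begin{proof}
Let $M=A-tI$. The form $v^TMv$ is nondegenerate on $\mathbb R^n$ and on $\Y$. Hence $\mathbb R^n=\Y\oplus M^{-1}\Y^\perp$, and the two summands are orthogonal for this form. By Sylvester's law, its inertia on the second summand is its inertia on $\mathbb R^n$ minus its inertia on $\Y$. Now substitute $v=M^{-1}r$.
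\end{proof}

\subsection{Residual polynomial for one right-hand side}\label{sec:scalar}

Let $s=1$, and let $\mu$ be the measure that places the mass $(v_i^Tr_0)^2$ at $\lambda_i$, for each $i$. We call the $N$ points of its support the \emph{active} eigenvalues. For $m<N$ we have $r_m=\pi_m(A)r_0\ne0$, where $\pi_m(\lambda)=\prod_{i=1}^m(1-\lambda/\theta_i)$ and the $\theta_i$ are the Ritz values on $\K_m$. By \eqref{eq:def}, $\pi_m$ is orthogonal to $\mathbb P_{m-1}$ with respect to $\mu$. Therefore
\begin{equation}\label{eq:repro}
\int\pi_m\,p\,\frac{d\mu}{\lambda}=p(0)\|r_m\|^2\qquad(p\in\mathbb P_m).
\end{equation}
We also use the classical \emph{separation property} of orthogonal polynomials \cite[Ch.~III]{Sz}: the zeros of $\pi_m$ are simple, and each of the $m+1$ open intervals into which they cut the real line contains an active eigenvalue.

\section{\textit{A posteriori} models for block CG}\label{sec:models}

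Fix $m\ge1$, and let $\theta_1\le\dots\le\theta_d$ be the Ritz values on $\K_m$. We select $k_1$ eigenvalues at the lower end of the spectrum and $k_2$ at the upper end, where $k=k_1+k_2$ satisfies $1\le k\le d$ and $k<n$. Each is paired with a Ritz value:
\begin{equation}\label{eq:pairs}
(\lambda_i,\theta_i),\quad 1\le i\le k_1,\qquad\qquad(\lambda_{n+1-i},\theta_{d+1-i}),\quad 1\le i\le k_2 .
\end{equation}
The remaining eigenvalues form a set $\bar\Lambda$, with extreme points $a=\lambda_{k_1+1}$ and $b=\lambda_{n-k_2}$. Let the $n\times k$ matrices $Q$ and $Y$ contain the selected eigenvectors and Ritz vectors, let $\Q$ and $\Y$ be their ranges, and let $\Pi_Q=QQ^T$. Put $\bar\R_0=(I-\Pi_Q)\R_m$ and
\[
f(\lambda)=\prod_{(\eta,\tau)}\frac{1-\lambda/\eta}{1-\lambda/\tau},\qquad
\alpha=\max_{\lambda\in\bar\Lambda}|f(\lambda)|,
\]
where the product runs over the pairs \eqref{eq:pairs}. For $k_2=0$ this is the factor of \cite[Theorems 3.4 and 3.5]{SST}. In general their factor is at least as large, since it maximizes over the two ends separately.

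\subsection{Failure of the spectral-based bound for $s\ge2$}\label{sec:false}

The proof of \eqref{eq:old} in \cite{SST} divides the $s\times s$ residual polynomial $\Phi_m(\lambda)$ by $\lambda-\theta_1$. The matrix $\Phi_m(\theta_1)$ is singular, but for $s\ge2$ it need not be zero, and then the quotient is not a polynomial. The following example shows that the statement itself fails, however well the Ritz value has converged.

\begin{prop}\label{prop:false}
Let $s\ge2$, and let $A$ be any s.p.d.\ matrix of order $n\ge2s+1$ with simple eigenvalues. Take $m=j=1$, $k_1=1$, $k_2=0$. There is a family of initial residuals, depending on $t>0$, for which $\K_1$ does not depend on $t$, $\dim\K_2=2s$, and
\[
\inf_{t>0}\|\R_2\|>0,\qquad \lim_{t\to0}\|\bar\R_1\|=0 .
\]
The family can be chosen with $\theta_1$ arbitrarily close to $\lambda_1$, and hence with $\alpha$ arbitrarily close to $1$.
\end{prop}

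\begin{proof}
For $\varepsilon>0$ let $x=v_1+\varepsilon v_2$ and $z=\varepsilon(v_3+v_4+v_5)$. Let $\nu\in(\lambda_1,\lambda_2)$ be the Rayleigh quotient of $x$, let $y=(\nu I-A)x$, and put
\[
\R_0=\big[\,\nu x+Az,\ \ t(x+z),\ \ t(v_6+v_7),\ \dots,\ t(v_{2s}+v_{2s+1})\,\big].
\]
For $s=2$ only the first two columns are present. The Krylov spaces do not depend on $t$. Since $x+z\in\K_1$, we have $\theta_1\to\lambda_1$ as $\varepsilon\to0$.

The vector $y$ lies in $\spn\{v_1,v_2\}$ and is orthogonal to $x$, so $y\perp\K_1$. Also $y=\R_0e_1-A(x+z)$. By \eqref{eq:def}, $\R_1e_1=y$. Thus $\bar\R_0e_1$ is a multiple of the eigenvector $v_2$, and $\bar\R_1e_1=0$. The other columns satisfy $\|\bar\R_1e_i\|\le\|\R_0e_i\|=O(t)$.

On the other hand, $\R_0e_1=\nu(x+z)+(A-\nu I)z$, so $\K_2$ is spanned by
\[
x+z,\quad(A-\nu I)z,\quad(A-\nu I)^2z,\quad y,\quad v_6,\dots,v_{2s+1}.
\]
The vectors $z,Az,A^2z$ are linearly independent. Hence $\dim\K_2=2s$ and $\K_2\cap\spn\{v_1,v_2\}=\spn\{y\}$. Since $y$ is not an eigenvector, $A^{-1}y\notin\K_2$. Therefore $\R_2e_1$, the element of least norm in $y+A\K_2$, is nonzero, and it does not depend on $t$.
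\end{proof}

Neither process breaks down in this example: $\dim\K_2=2s$ and $v_1\notin\K_2$, so $\R_0$, $\R_1$, and $\bar\R_0$ all have full rank.

If $\theta_1>\lambda_2$, then \eqref{eq:old} can fail already for $j=0$. Take $\R_0=[\varepsilon v_1+v_4,\ t(v_2+v_3)]$ with $\varepsilon$ small. Then $\theta_1=(\lambda_2+\lambda_3)/2$, and $\R_1e_1$ is a nonzero multiple of $v_1-\varepsilon v_4$. The ratio $\|\R_1\|/\|\bar\R_0\|$ is therefore unbounded as $t\to0$ and then $\varepsilon\to0$, while $\alpha$ stays fixed. So some condition on the Ritz values is needed for $s\ge2$. We use the condition
\begin{equation}\label{eq:S}
\theta_{k_1}<a\quad\text{if }k_1>0,\qquad\qquad \theta_{d+1-k_2}>b\quad\text{if }k_2>0 .
\end{equation}

\subsection{A corrected comparison process}\label{sec:comparison}

Assume \eqref{eq:S}. Each pair in \eqref{eq:pairs} spans a closed interval, possibly a single point, in $(0,a)$ or in $(b,\infty)$. We call the connected components $J_c$ of the union of these intervals the \emph{clusters}. The endpoint $\eta_c$ of $J_c$ that is farther from $[a,b]$ is an eigenvalue, and the nearer endpoint $\tau_c$ is a Ritz value. Define
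\begin{equation}\label{eq:h}
h(\lambda)=\prod_c\frac{1-\lambda/\eta_c}{1-\lambda/\tau_c},\qquad \beta=\max\{h(a),h(b)\}.
\end{equation}
For $\lambda\in[a,b]$ we have
\[
\log h(\lambda)=\sum_c\int_{J_c}\frac{\lambda\,dt}{t\,|\lambda-t|},
\]
and $\log f$ is the same sum taken over the $k$ individual intervals. The integrand is positive and convex in $\lambda$. Hence
\begin{equation}\label{eq:hf}
1\le h\le f\ \text{ on }[a,b],\qquad \beta=\max_{[a,b]}h\le\alpha ,
\end{equation}
and $\beta<\alpha$ as soon as two of the intervals overlap in more than a point.

By \eqref{eq:cauchy} and \eqref{eq:S}, the eigenvalues and Ritz values outside $[a,b]$ are exactly the selected ones, and each cluster contains equally many of both. So the deficits of $\K_m$, and also those of $\Y$, satisfy
\begin{equation}\label{eq:balanced}
\delta^-(t)=0\ \text{ for }t<a,\qquad\delta^+(t)=0\ \text{ for }t>b,\qquad\text{whenever $t$ lies in no cluster.}
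\end{equation}

We first bound the part of a residual that lies in $\Q$. Below, $h(A)$ and $f(A)$ act on the invariant subspace $\Q^\perp$.

\begin{lemma}\label{lem:weight}
Assume \eqref{eq:S}. If $r\perp\Y$ and $\bar r=(I-\Pi_Q)r$, then $\|r\|^2\le\langle h(A)\bar r,\bar r\rangle$.
\end{lemma}

\begin{proof}
Move each $\tau_c$ a distance $\varepsilon>0$ towards $[a,b]$, and call the result $t_c$. For small $\varepsilon$ the enlarged clusters are disjoint from each other and from $[a,b]$. Let $h_\varepsilon$ be the function \eqref{eq:h} with $t_c$ in place of $\tau_c$. Its partial fraction expansion is
\[
\frac{h_\varepsilon(\lambda)}{\lambda}=\frac1\lambda+\sum_c\frac{\gamma_c}{\lambda-t_c},\qquad
\gamma_c=\frac{t_c-\eta_c}{\eta_c}\prod_{c'\ne c}\frac{1-t_c/\eta_{c'}}{1-t_c/t_{c'}} .
\]
Each factor of $h_\varepsilon$ is positive outside its own enlarged cluster. Thus $\gamma_c>0$ if $t_c<a$, and $\gamma_c<0$ if $t_c>b$. By Lemma~\ref{lem:inertia} and \eqref{eq:balanced}, $\gamma_c\,r^T(A-t_cI)^{-1}r\ge0$ in both cases. It follows that
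\[
\|r\|^2\le\sum_{i=1}^n\frac{h_\varepsilon(\lambda_i)}{\lambda_i}\,(v_i^Tr)^2 .
\]
At a selected eigenvalue, one factor of $h_\varepsilon$ is nonpositive and the others are positive. We may therefore drop these $k$ terms from the sum. Now let $\varepsilon\to0$.
\end{proof}

For $k=1$ the lemma is a weighted form of the familiar bound for the error of an approximate eigenvector in terms of its Rayleigh quotient. Other Rayleigh--Ritz estimates that are insensitive to clustering are given in \cite{Ov}.

To start the comparison process, we remove the components of $\R_m$ in $\Q$ by subtracting vectors of $A\Y$, which block CG has at its disposal. Corrections from such a subspace are also used in \cite{SS} and in deflated CG \cite{KR}. Lemma~\ref{lem:weight} lets us control the correction by the clusters alone.

\begin{theorem}\label{thm:comparison}
Assume \eqref{eq:S}. Then $Q^TAY$ is nonsingular, and
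\[
\hat\R_0=\R_m-AY(Q^TAY)^{-1}Q^T\R_m
\]
satisfies $\Pi_Q\hat\R_0=0$. Let $\hat\R_j$ be the residual after $j$ steps of block CG started from $\hat\R_0$. For all $u\in\mathbb R^s$ and $j\ge0$,
\begin{equation}\label{eq:comp1}
\|\R_{m+j}u\|\le\|\hat\R_ju\|\le
\min_{\substack{q\in\mathbb P_j\\ q(0)=1}}\ \max_{\lambda\in\bar\Lambda}\,|q(\lambda)|\sqrt{h(\lambda)}\ \|\R_mu\| ,
\end{equation}
and
\begin{equation}\label{eq:comp2}
\|\R_mu\|\le\sqrt\beta\,\|\bar\R_0u\|,\qquad
\|(\hat\R_0-\bar\R_0)u\|\le(\beta-1)\|\bar\R_0u\| .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:weight}, $\Y^\perp\cap\Q=\{0\}$. Since $A\Q=\Q$, the matrix $Y^TAQ$ is nonsingular, and then $Q^T\hat\R_0=0$ by construction. Moreover, $I-\Pi_Q$ maps $\Y^\perp$ bijectively onto $\Q^\perp$, because both spaces have dimension $n-k$. Let $F:\Q^\perp\to\Y^\perp$ be the inverse map, and define an operator $G$ on $\Q^\perp$ by $\langle Gv,w\rangle=\langle Fv,Fw\rangle$. It is self-adjoint for $\langle\cdot,\cdot\rangle$. The projector $\Pi_Q$ is orthogonal for this inner product, so $\|v\|\le\|Fv\|$. Together with Lemma~\ref{lem:weight} and \eqref{eq:hf}, this gives
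\begin{equation}\label{eq:G}
I\preceq G\preceq h(A)\preceq\beta I\qquad\text{on }\Q^\perp .
\end{equation}

Write $r=\R_mu$, $\bar r=\bar\R_0u$, and $\hat r=\hat\R_0u$. Then $r=F\bar r$. For $v\in\Q^\perp$,
\[
\langle\hat r,v\rangle=\langle\hat r,Fv\rangle=\langle r,Fv\rangle=\langle G\bar r,v\rangle .
\]
The first equality holds because $Fv-v\in\Q$, and the second because $\hat r-r\in A\Y$ and $Fv\perp\Y$. Hence $\hat r=G\bar r$ and $\|r\|=\|G^{1/2}\bar r\|$, and \eqref{eq:comp2} follows from \eqref{eq:G}.

The columns of $\hat\R_0$ lie in $\K_{m+1}$, and $\hat r\in\R_0u+A\K_m$. Thus $\hat\R_ju\in\R_0u+A\K_{m+j}$, which proves the first inequality in \eqref{eq:comp1}. For $q\in\mathbb P_j$ with $q(0)=1$ we have, with operator norms taken on $\Q^\perp$,
\[
\|\hat\R_ju\|\le\|q(A)G\bar r\|\le\|q(A)G^{1/2}\|\,\|r\| .
\]
By \eqref{eq:G}, $\|q(A)G^{1/2}\|^2=\|q(A)Gq(A)\|\le\max_{\bar\Lambda}q^2h$. This proves the second inequality.
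\end{proof}

In particular, $\|\R_{m+j}\|\le\beta\,\max_{\bar\Lambda}|q|\,\|\bar\R_0\|$ for every such $q$. So under \eqref{eq:S}, the estimates that one would obtain from \eqref{eq:old} by bounding $\bar\R_j$ with $\max_{\bar\Lambda}|q|$ are true, and they hold with $\beta$ in place of $\alpha$.

Suppose that $s=1$ and $r_m\ne0$. Then $f\pi_m$ is a polynomial, and the Ritz vectors are multiples of $(\pi_m/(\lambda-\theta_i))(A)r_0$. By partial fractions, $(f\pi_m)(A)r_0$ lies in $r_m+A\Y$. It has no component in $\Q$, and these two properties characterize $\hat r_0$. Hence
\begin{equation}\label{eq:s1}
\hat r_0=f(A)\bar r_0 .
\end{equation}
Applying the residual polynomial of $\bar r_j$ to $\hat r_0$ gives $\|\hat r_j\|\le\alpha\|\bar r_j\|$. Under \eqref{eq:S}, Theorem~\ref{thm:comparison} thus contains the bound of \cite{SV}.

\subsection{Reduction to one right-hand side}\label{sec:reduction}

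The factor $\beta$ can still blow up as a Ritz value approaches $[a,b]$. To remove this pole, we first show that any stretch of block CG is matched by a stretch of CG that gains no more and whose deficits are no larger. Condition \eqref{eq:S} is not needed here. The proof runs the Lanczos process backwards from the final residual. Related reversals appear in Scott's construction of slowly converging Lanczos processes \cite{Sc} and in the study of worst-case GMRES \cite{FLT}.

\begin{theorem}\label{thm:reduction}
Let $\R_{m+j}u\ne0$. There are a vector $r_0'$ and an integer $m'\ge0$ such that the residuals of CG for $A$ started from $r_0'$ satisfy
\[
r'_{m'+j}=\R_{m+j}u,\qquad\|r'_{m'}\|\le\|\R_mu\| .
\]
Moreover, let $\delta_*^\pm$ be the deficits of the $m'$th Krylov space of $r_0'$, where only the active eigenvalues are counted, each once. Let $\delta^\pm$ be the deficits of $\K_m$. Then $\delta_*^\pm(t)\le\delta^\pm(t)$ for all but finitely many $t$.
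\end{theorem}

\begin{proof}
Write $x=\R_{m+j}u$ and $r=\R_mu$. Let $\mathcal Z$ be the smallest invariant subspace containing $x$, and let $N$ be its dimension. If $N\le j$, then $q(A)x=0$ for some $q\in\mathbb P_j$ with $q(0)=1$, and Lemma~\ref{lem:dual} gives $x=0$. Hence $m'=N-j-1\ge0$.

Let $w_1,\dots,w_N$ be the Lanczos basis of $\mathcal Z$ generated by $x$. In this basis $A|_{\mathcal Z}$ is an unreduced tridiagonal matrix. So the $i$th Krylov space of $w_N$ is $\spn\{w_{N-i+1},\dots,w_N\}$, and the eigenvalues of $A|_{\mathcal Z}$ are simple and are exactly the active eigenvalues of $w_N$. For $i<N$, the $i$th CG residual for $w_N$ is a nonzero multiple of $w_{N-i}$. We let $r_0'$ be the multiple of $w_N$ for which $r'_{N-1}=x$.

The orthogonal complement in $\mathcal Z$ of the $m'$th Krylov space of $r_0'$ is
\[
\mathcal L=\spn\{w_1,\dots,w_{j+1}\}=\{q(A)x:q\in\mathbb P_j\}.
\]
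In particular $r'_{m'}=q(A)x$ for some $q\in\mathbb P_j$. Applying Lemma~\ref{lem:dual} to each of the two processes, we obtain
\[
\|r'_{m'}\|^2=\langle q(A)x,r'_{m'}\rangle=q(0)\|x\|^2=\langle q(A)x,r\rangle\le\|r'_{m'}\|\,\|r\| .
\]

Finally, apply Lemma~\ref{lem:inertia} to $A|_{\mathcal Z}$ and to $A$. It shows that $\delta_*^\pm(t)$ and $\delta^\pm(t)$ count the positive and negative squares of the same form $v^T(A-tI)^{-1}v$, on $\mathcal L$ and on $\K_m^\perp$ respectively. By Lemma~\ref{lem:dual}, $\mathcal L\subset\K_m^\perp$, and restriction to a subspace cannot increase either count.
\end{proof}

\subsection{A delayed Chebyshev bound for block CG}\label{sec:chebyshev}

Let $a<b$, and let $\rho$ be as in \eqref{eq:intro2}. We use the variable $z$ given by
\begin{equation}\label{eq:z}
z+\frac1z=2\chi(\lambda),\qquad\chi(\lambda)=\frac{2ab/\lambda-a-b}{b-a}.
\end{equation}
The interval $[a,b]$ corresponds to $|z|=1$, with $z=1$ at $a$ and $z=-1$ at $b$. For positive $\lambda\notin[a,b]$, let $\zeta(\lambda)$ be the solution of \eqref{eq:z} in $(-1,1)$. The function $\zeta$ increases from $0$ to $1$ on $(0,a)$, and from $-1$ to $-\rho$ on $(b,\infty)$. Thus $|\zeta|$ grows towards $[a,b]$ on both sides. Assuming \eqref{eq:S}, we define
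\begin{equation}\label{eq:omega}
\omega=\prod_c\frac{\zeta(\tau_c)}{\zeta(\eta_c)}\ \ge\ 1 .
\end{equation}

Let $\Delta=4ab/(b-a)$. For real $w$, the function
\[
\ell_w(\lambda)=\lambda(1-wz)(1-w/z)=\lambda\big(1+w^2-2w\chi(\lambda)\big)
\]
belongs to $\mathbb P_1$, and direct substitution gives
\begin{equation}\label{eq:ell}
\ell_w(0)=-\Delta w,\qquad\ell_{\zeta(t)}(\lambda)=-\Delta\zeta(t)(1-\lambda/t),\qquad\ell_{-\rho}(\lambda)=\Delta\rho .
\end{equation}
Consequently,
\begin{equation}\label{eq:D}
h(\lambda)=|D(z)|^2\ \text{ for }|z|=1,\qquad\text{where}\quad
D(z)=\sqrt\omega\,\prod_c\frac{1-\zeta(\eta_c)z}{1-\zeta(\tau_c)z}.
\end{equation}
By the maximum principle, $\omega=D(0)^2\le\beta$, and the inequality is strict unless $h\equiv1$.

The next lemma supplies the polynomials for our bound. They are of Bernstein--Szeg\H{o} type \cite[\S2.6]{Sz}, with parameters chosen by an interpolation condition of Nevanlinna--Pick type.

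\begin{lemma}\label{lem:poly}
Consider $l\ge0$ disjoint closed intervals of positive length in $(0,a)\cup(b,\infty)$. Let $\eta_i'$ be the endpoint of the $i$th interval that is farther from $[a,b]$, and $\tau_i'$ the nearer one. Put
\[
\pi(\lambda)=\prod_{i=1}^l(1-\lambda/\tau_i'),\qquad\omega'=\prod_{i=1}^l\frac{\zeta(\tau_i')}{\zeta(\eta_i')} .
\]
For every $j\ge1$ there are $p\in\mathbb P_{l+j}$, $g\in\mathbb P_l$, and $0<\kappa\le\omega'\rho^{2j}$ such that
\[
p(0)=1,\qquad g(0)=\frac{4\kappa}{(1+\kappa)^2},\qquad
p^2\le\pi g\ \text{ on }[a,b]\cup\{\eta_1',\dots,\eta_l'\}.
\]
\end{lemma}

\begin{proof}
Let $z_i=\zeta(\eta_i')$, $y_i=\zeta(\tau_i')$, and
\[
W(z)=\Big(\frac{z+\rho}{1+\rho z}\Big)^{2j}\prod_{i=1}^l\frac{z-y_i}{1-y_iz}.
\]
The function $W$ is analytic on the closed unit disk, has modulus one on the unit circle, and has $l+2j$ zeros inside. For $C\in\mathbb P_l$ write $C^*(z)=z^lC(1/z)$. The conditions
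\begin{equation}\label{eq:interp}
C(z_i)=W(z_i)\,C^*(z_i),\qquad i=1,\dots,l,
\end{equation}
are $l$ homogeneous linear equations in $l+1$ unknowns. Fix a nonzero solution $C$.

We claim that $C$ has $l$ zeros in the open disk. Since $C$ is real, $C$ and $C^*$ have the same modulus on the circle, and the same zeros there with the same multiplicities. Cancel these zeros to obtain polynomials $C_1$ and $C_2$ with $|C_1|=|C_2|>0$ on the circle. By Rouch\'e's theorem, for $0<t<1$ the function $C_1-tWC_2$ has as many zeros in the disk as $C_1$. Its limit $C_1-WC_2$ is not identically zero, since otherwise $C_1$ would have $l+2j>l$ zeros. By \eqref{eq:interp}, this limit vanishes at the $l$ distinct points $z_i$. Hurwitz's theorem now proves the claim. We may thus take $C$ monic of degree $l$. Then $C^*(0)=1$ and $C^*$ has no zeros in the closed disk, so $C^*>0$ on $[-1,1]$.

Next we locate the zeros of $C$. Let $V(z)=\prod_i(z-y_i)$. Since $z_i\ne-\rho$, \eqref{eq:interp} shows that $C$ and $V$ have the same nonzero sign at each $z_i$. They also have the same sign at $\pm1$, being monic of degree $l$ with all zeros in the open disk. The points $z_i$ cut $(-1,1)$ into $l+1$ open intervals. Each of the $l$ intervals that do not contain $0$ contains exactly one $y_i$, and its endpoint nearer to $0$ is $z_i$. So $V$ has opposite signs at the two ends of this interval, and hence so has $C$. Therefore $C(z)=\prod_i(z-\xi_i)$ with real $\xi_i$ and $\xi_i/z_i>1$. It follows that
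\[
\kappa:=\rho^{2j}\prod_i\frac{y_i}{\xi_i}\qquad\text{satisfies}\qquad0<\kappa\le\omega'\rho^{2j}.
\]

Now let $L=l+j$ and
\[
H(z)=(1+\rho z)^{2j}\,C(z)\prod_i(1-y_iz),\qquad H^*(z)=z^{2L}H(1/z).
\]
Then $H(0)\ne0$ and $H^*(0)=\kappa H(0)$, and \eqref{eq:interp} says that $H(z_i)=H^*(z_i)$. The Laurent polynomial $z^{-L}(H+H^*)$ is invariant under $z\mapsto1/z$. So it is a polynomial of degree at most $L$ in $2\chi(\lambda)$, in which the coefficient of the $L$th power is $H(0)+H^*(0)$. Since $2\lambda\chi(\lambda)$ is linear and equals $\Delta$ at $\lambda=0$,
\[
\tilde p(\lambda):=\lambda^Lz^{-L}\big(H(z)+H^*(z)\big)\in\mathbb P_L,\qquad\tilde p(0)=\Delta^L(1+\kappa)H(0).
\]
By \eqref{eq:ell},
\[
\lambda^{2L}z^{-2L}H(z)H^*(z)=\ell_{-\rho}^{\,2j}\prod_i\ell_{y_i}\ell_{\xi_i}=\pi(\lambda)\tilde g(\lambda),
\]
where $\tilde g\in\mathbb P_l$ and $\tilde g(0)=\Delta^{2L}\rho^{2j}\prod_iy_i\xi_i=\Delta^{2L}\kappa H(0)^2$. Consequently,
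\[
\tilde p^{\,2}-4\pi\tilde g=\lambda^{2L}\big[z^{-L}\big(H(z)-H^*(z)\big)\big]^2 .
\]
The bracket is purely imaginary for $|z|=1$ and vanishes at each $z_i$. Hence $p=\tilde p/\tilde p(0)$ and $g=4\tilde g/\tilde p(0)^2$ have the required properties.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:S} and $a<b$. Let $\omega$ be given by \eqref{eq:omega}, and let $K_j=\min\{1,\omega\rho^{2j}\}$. For every block size $s$, every $u\in\mathbb R^s$, and every $j\ge0$,
\begin{equation}\label{eq:main}
\|\R_{m+j}u\|\le\frac{2\sqrt{K_j}}{1+K_j}\,\|\R_mu\|\le2\sqrt\omega\,\rho^{\,j}\,\|\R_mu\| .
\end{equation}
\end{theorem}

\begin{proof}
Only the first inequality needs proof. It is trivial if $K_j=1$ or $\R_{m+j}u=0$. Otherwise $j\ge1$, and we take the CG process of Theorem~\ref{thm:reduction}, with measure $\mu$ and residual polynomial $\pi_{m'}$.

By \eqref{eq:balanced}, $\delta_*^-(t)=0$ for $t$ slightly less than $a$. So this process has equally many active eigenvalues and Ritz values below $a$. By the separation property of Section~\ref{sec:scalar}, they alternate strictly, starting with an eigenvalue. In the same way they alternate strictly above $b$, ending with an eigenvalue. The active eigenvalues $\eta_i'$ and the Ritz values $\tau_i'$ outside $[a,b]$ are thus the endpoints of $l$ intervals as in Lemma~\ref{lem:poly}.

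Inside such an interval $\delta_*^-=1$ if it lies below $a$, and $\delta_*^+=1$ if it lies above $b$. By Theorem~\ref{thm:reduction} and \eqref{eq:balanced}, all but finitely many of its points lie in the union of the clusters. This union is closed, so it contains the whole interval. Now $\log\omega'$ is the total variation of $\log|\zeta|$ over the $l$ disjoint intervals, and $\log\omega$ is its total variation over the clusters. Hence $\omega'\le\omega$.

Take $\pi,p,g,\kappa$ from Lemma~\ref{lem:poly}, and write $\pi_{m'}=\pi\tilde\pi$. Then $p\tilde\pi\in\mathbb P_{m'+j}$ equals $1$ at the origin, $g\tilde\pi\in\mathbb P_{m'}$, and $p^2\le\pi g$ on the support of $\mu$. The minimizing property of CG and \eqref{eq:repro} give
\[
\|r'_{m'+j}\|^2\le\int p^2\tilde\pi^2\,\frac{d\mu}\lambda
\le\int\pi_{m'}\,g\tilde\pi\,\frac{d\mu}\lambda=\frac{4\kappa}{(1+\kappa)^2}\,\|r'_{m'}\|^2 .
\]
We have $\kappa\le K_j<1$, and $4\kappa/(1+\kappa)^2$ is increasing on $(0,1]$. Since $r'_{m'+j}=\R_{m+j}u$ and $\|r'_{m'}\|\le\|\R_mu\|$, the result follows.
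\end{proof}

The first factor in \eqref{eq:main} equals
\[
\frac{2\rho^{\,j-j_0}}{1+\rho^{\,2(j-j_0)}}\qquad\text{for }j\ge j_0:=\frac{\log\omega}{2\log(1/\rho)} .
\]
This is the classical Chebyshev bound for a matrix with spectrum in $[a,b]$, delayed by $j_0$ steps. By \eqref{eq:comp2} we also have
\[
\|\R_{m+j}\|\le2\sqrt{\omega\beta}\,\rho^{\,j}\,\|\bar\R_0\|,\qquad\text{with }\sqrt{\omega\beta}<\alpha\text{ unless }h\equiv1 .
\]

The constant $\omega$ has no pole. Since the clusters are disjoint and $|\zeta|<1$, the lower clusters contribute at most $1/\zeta(\lambda_1)$ to \eqref{eq:omega}, and the upper ones at most $1/|\zeta(\lambda_n)|$. If $k_2=0$, the same telescoping argument in \eqref{eq:D} gives $h(b)=D(-1)^2\ge\omega/4$, so that
\[
\omega\le4h(b)\le\frac{4b}{b-a}\prod_c\frac{\tau_c}{\eta_c}.
\]
As recalled in \cite[Example 4.1]{SST}, it was suggested in \cite{SV} that near the pole $\alpha$ be replaced by $\theta_1/\lambda_1$. For $k_1=1$, $k_2=0$, and $b\ge2a$, the factor $\sqrt\omega$ in \eqref{eq:main} is at most $\sqrt{8\theta_1/\lambda_1}$.

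\subsection{Optimality of the constants}\label{sec:optimal}

By \emph{data} we mean numbers $0<a<b$ together with $k$ pairs of positive numbers, ordered as in \eqref{eq:pairs} and satisfying \eqref{eq:cauchy} and \eqref{eq:S}. They determine $\beta$ and $\omega$. We show that, for all data, both constants are the smallest that hold for all $s$ and $m$. As with the sharpness of the classical bound \cite{Gr}, the extremal problem may depend on $j$.

\begin{theorem}\label{thm:sharp}
Let data with $\beta>1$ be given, and let $s\ge k$ and $m=1$.
\begin{enumerate}
\item[(i)] There are $A$ and $\R_0$ with these data such that $\R_me_1\ne0$ and both inequalities in \eqref{eq:comp2} are equalities for $u=e_1$.
\item[(ii)] For each large $j$ there are $A$ and $\R_0$ with these data such that $\R_me_1\ne0$ and
\[
\|\R_{m+j}e_1\|\ge(2-o(1))\sqrt\omega\,\rho^{\,j}\,\|\R_me_1\|\qquad(j\to\infty).
\]
\end{enumerate}
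If the $k$ pairs span disjoint intervals of positive length, the same holds with $m=k$ for every $s\ge1$.
\end{theorem}

\begin{proof}
We first construct problems with $s=1$ that have only the endpoints of the clusters as their pairs. Let $c$ run over the $l\ge1$ clusters of positive length. Put $\pi=\prod_c(1-\lambda/\tau_c)$ and $g=\prod_c(1-\lambda/\eta_c)$, so that $h=g/\pi$. Given a finitely supported probability measure $\sigma$ on $[a,b]$, let $\mu$ consist of $\lambda\,d\sigma/(\pi g)$ and of the masses
\[
\mu_c=-\frac1{(\pi g)'(\eta_c)}\int\frac{\lambda\,d\sigma}{\lambda-\eta_c}
\]
at the points $\eta_c$. The polynomial $\pi g$ has simple zeros and is negative exactly in the interiors of the clusters. Hence $\mu$ is a positive measure, and each $\mu_c$ has a positive lower bound that does not depend on $\sigma$. Let $A$ be diagonal, with the support of $\mu$ together with $a$ and $b$ as its simple eigenvalues, and let $r_0$ have the measure $\mu$.

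By the choice of $\mu_c$, the polynomial $\pi$ is $\mu$-orthogonal to each $g/(\lambda-\eta_c)$, and these span $\mathbb P_{l-1}$. Thus $\pi_l=\pi$, the Ritz values at step $l$ are the $\tau_c$, and \eqref{eq:repro} gives $\|r_l\|^2=\int\pi g\,d\mu/\lambda=1$.

For (i), let $\sigma$ be the unit mass at an endpoint of $[a,b]$ where $h=\beta$. Then $\|\bar r_0\|^2=\int(\pi/g)\,d\sigma=1/\beta$. In this problem $f=h$, so $\hat r_0=\beta\bar r_0$ by \eqref{eq:s1}. Both equalities follow.

For (ii), we choose $\sigma$ by Bernstein's asymptotic construction of weighted Chebyshev polynomials. Put $w=(z+\rho)/(1+\rho z)$. Then $w+1/w=2(a+b-2\lambda)/(b-a)$, and $\lambda=0$ corresponds to $w=\rho$. Define $E(w)=1/D(z)=\sum_{i\ge0}E_iw^i$. This function is analytic and nonzero on the closed unit disk and positive on $[-1,1]$, and $E(\rho)=\omega^{-1/2}$. Let
\[
q_j(\lambda)=\sum_{i=0}^jE_i\,(w^{j-i}+w^{i-j})\in\mathbb P_j .
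\]
As $j\to\infty$ we have $q_j(0)=\rho^{-j}(\omega^{-1/2}+o(1))$. By \eqref{eq:D}, uniformly for $w=e^{\mathrm i\varphi}$,
\[
\sqrt{h(\lambda)}\,q_j(\lambda)=2\cos\big(j\varphi-\arg E(w)\big)+o(1),
\]
where $\arg E$ is the continuous branch that vanishes on $[-1,1]$. As $\varphi$ runs over $[0,\pi]$, the cosine takes the values $1,-1,1,\dots$ successively at $j+1$ points. So there are $x_0<\dots<x_j$ in $[a,b]$ with $\sqrt{h(x_i)}\,q_j(x_i)=(-1)^i(2+o(1))$, uniformly in $i$.

Let $L_i$ be the Lagrange polynomials for these points, and let $S=\sum_i|L_i(0)|/\sqrt{h(x_i)}$. Since $(-1)^iL_i(0)>0$, interpolation gives $q_j(0)=(2+o(1))S$. Let $\sigma$ have the mass $|L_i(0)|/(S\sqrt{h(x_i)})$ at $x_i$. If $q\in\mathbb P_j$ and $q(0)=1$, then $1\le\sum_i|q(x_i)L_i(0)|=S\int|q|\sqrt h\,d\sigma$, and so
\begin{equation}\label{eq:lower}
\Big(\int q^2h\,d\sigma\Big)^{1/2}\ge\frac1S=(2+o(1))\sqrt\omega\,\rho^{\,j}.
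\end{equation}
Let $P=\pi_{l+j}$ be the residual polynomial for this choice of $\sigma$. Then
\[
\|r_{l+j}\|^2=\int\frac{P^2}{\pi g}\,d\sigma+\sum_c\frac{\mu_c}{\eta_c}P(\eta_c)^2 ,
\]
and in particular $P(\eta_c)=O(\|r_{l+j}\|)$. With $T_j$ the Chebyshev polynomial, let $\psi_c\in\mathbb P_{l+j}$ be the multiple of
\[
\frac{\lambda\,g(\lambda)}{\lambda-\eta_c}\;T_j\Big(\frac{a+b-2\lambda}{b-a}\Big)
\]
with $\psi_c(\eta_c)=1$. It tends to zero uniformly on $[a,b]$ as $j\to\infty$. We can write $P-\sum_cP(\eta_c)\psi_c=gq$ with $q\in\mathbb P_j$ and $q(0)=1$. By the triangle inequality,
\[
\Big(\int q^2h\,d\sigma\Big)^{1/2}=\Big(\int\frac{(gq)^2}{\pi g}\,d\sigma\Big)^{1/2}\le(1+o(1))\|r_{l+j}\| .
\]
Together with \eqref{eq:lower}, this proves (ii) for the problem constructed.

If the $k$ pairs span disjoint intervals of positive length, then $l=k$, and these problems have the given data with $s=1$ and $m=k$. For general data take $m=1$ and begin with the block $[r_0,Ar_0,\dots,A^{l-1}r_0]$. Its $(1+j)$th Krylov space is the $(l+j)$th Krylov space of $r_0$, so $\R_{1+j}e_1=r_{l+j}$. It remains to supply the other eigenvalues and Ritz values.

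A lower cluster of positive length comes from consecutive pairs $i_1\le i\le i_2$. Its endpoints are $\lambda_{i_1}$ and $\theta_{i_2}$, and $\lambda_{i+1}\le\theta_i<a$ for $i_1\le i<i_2$. For each such $i$, append the diagonal block $\diag(\lambda_{i+1},a)$ to $A$, and append to $\R_0$ a column supported in this block with Rayleigh quotient $\theta_i$. Treat the upper clusters in the same way, using $b$. For each pair in a cluster of length zero, append its eigenvalue to $A$ and the new eigenvector to $\R_0$. The resulting problem has the given data and $s=k$.

In either case we can increase $s$ by appending new eigenvectors with eigenvalue $a$. Every appended column lies in its own invariant subspace, so the first columns of $\R_{m+j}$, $\bar\R_0$, and $\hat\R_0$ are unchanged.
\end{proof}

Multiplying all columns but the first by a small number leaves the Krylov spaces unchanged. Hence the constants cannot be lowered for the block norm either. The examples with $s>1$ may lose rank, which \eqref{eq:def} permits.

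\section{Numerical examples}\label{sec:examples}

We evaluate the constants in two situations, one with a Ritz value near the pole of $\alpha$ and one with a multiple eigenvalue.

\begin{example}
In \cite[Example 4.1]{SST} the eigenvalues are $0.1,0.2,0.3,0.4,5,\dots,100$, with $s=1$, $k_1=1$, and $k_2=0$. Thus $a=0.2$, $b=100$, and $\beta=\alpha$. Table~\ref{tab} is computed from the Ritz values and residual norms reported there. Its last two columns are the coefficients of $2\rho^j$ in the bounds obtained from \eqref{eq:old} and from \eqref{eq:main}. As $\theta_1$ increases to $\lambda_2$, the factor $\alpha$ tends to infinity, while $\sqrt\omega$ stays below $2.42$ and the delay $j_0$ stays below $10$ steps.
\end{example}

\begin{table}[ht]
\centering
\caption{The two factors, the delay, and the coefficients of $2\rho^j$.}\label{tab}
\begin{tabular}{c|c|ccc|cc}
$m$&$\theta_1$&$\alpha$&$\sqrt\omega$&$j_0$&$\alpha\|\bar r_0\|$&$\sqrt\omega\,\|r_m\|$\\ \hline
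22&0.17786&8.04&1.71&6.0&7.75&2.39\\
23&0.15595&3.54&1.45&4.2&3.02&1.68\\
25&0.13622&2.14&1.27&2.7&1.40&1.10\\
33&0.11138&1.26&1.08&0.9&0.43&0.40
\end{tabular}
\end{table}

\begin{example}
Let $s=k_1=4$ and $k_2=0$, with $\lambda_1=\dots=\lambda_4=1$, $\theta_1=\dots=\theta_4=2$, $a=3$, and $b=300$. There is one cluster, $[1,2]$, and $f=h^4$. Hence $\alpha=256$, whereas $\beta=4$, $\sqrt\omega\approx1.63$, and $\sqrt{\omega\beta}\approx3.26$.
\end{example}

\section{Conclusions}

The comparison process of van der Sluis and van der Vorst does not carry over unchanged to block CG. Once the selected Ritz values have left the interval $[a,b]$ spanned by the remaining eigenvalues, it can be repaired by a relative change of at most $\beta-1$ in its initial residual, where $\beta\le\alpha$ counts each cluster once. From the same step on, block CG obeys the Chebyshev bound for $[a,b]$ with a delay of $\log\omega/(2\log(1/\rho))$ steps, for every block size. Neither $\beta$ nor $\omega$ can be reduced using only $a$, $b$, and the selected eigenvalues and Ritz values.

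\end{document}
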